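\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Controlled Quantum Flows:\\ When Is a Linear Modulator Universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a controlled quantum flow, a modulator processes the homodyne record and returns it to the Hamiltonian. We ask which of the causal linear filters considered by Gough (arXiv:1701.06355) can do the work of an arbitrary nonlinear modulator. The system has finitely many levels and the horizon is finite. The filter is supplemented by a scalar gain and an arbitrary Hamiltonian drive, both scheduled in advance, with no bound on their size. We show that these loops approximate every traceless feedback to the Hamiltonian if and only if the filter is \emph{antilocal}: no non-zero input leaves its output at zero on a final interval. For any other filter there are tasks which nonlinear feedback performs with probability near one, while the filter succeeds with probability near one half. Rational filters, including the PID controller, fail the test. Using the Beurling--Malliavin theorem, we show that so does every square-integrable filter acting through a single actuator. Two actuators suffice: the PID controller becomes universal once its integral is given a non-integer order. For trivial scattering and suitable actuators, it is universal at the final time even with constant gains.
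\end{abstract}

\section{Introduction}

Feedback design has two traditions. The older one passes the measured signal through a simple linear circuit and tunes a few gains. The newer one computes the conditional state of the plant and applies an optimal function of it. For linear plants with Gaussian noise and quadratic costs the two meet, since the Kalman filter is itself a linear circuit. Elsewhere one expects the simplicity of the first approach to be paid for in performance.

Quantum control has inherited both. On one side is Wiseman's direct feedback of the photocurrent \cite{Wiseman}. On the other is feedback based on the nonlinear quantum filter, for which Bouten and van Handel introduced controlled quantum flows \cite{BvH}. Gough \cite{Gough} developed these flows to allow a modulator between the detector and the system. His examples include a nonlinear modulator, a quantum PID controller, and the causal linear filter
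\begin{equation}
W_t=\int_0^t F(t-s)\otimes dZ_s . \label{eq:W}
\end{equation}
Here $Z$ represents the measurement record in the input picture, and the kernel $F(\cdot)$ takes its values in the observables of the system. We wish to know how the power of these modulators compares.

The comparisons known to us concern special plants or special tasks. Linear feedback is optimal for linear systems with quadratic costs \cite{DJ,WD}, and PID loops for linear systems are analysed in \cite{GoughPID,HH}. Direct feedback with a scheduled gain is optimal for a particular entanglement task at unit efficiency \cite{MSW}. For an imperfectly observed atom, on the other hand, Bayesian feedback outperforms direct feedback \cite{WMW}. Closest to our setting is the work of Chen et al.\ \cite{Chen}, who formulate PI control with scheduled gains and one actuator, and test it on two problems. We give a necessary and sufficient condition for a filter to match nonlinear feedback on all tasks at once, for any finite-level plant, when control effort is unrestricted.

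The reason that this can happen is that the plant supplies the nonlinearity. If two linear functionals of the record multiply two non-commuting operators, then their product multiplies the commutator. We borrow this mechanism from ensemble control \cite{LK,ABS}, where it is applied to fixed unknown parameters. In a feedback loop the parameter is a whole path, which is revealed gradually and can be consulted only through the present output of the filter. Deciding when this is enough turns out to be a problem of unique continuation.

In section \ref{sec:univ} we prove the criterion. In section \ref{sec:examples} we show that it excludes every rational filter and every filter with a single actuator. The second statement rests on a property of arbitrary Volterra convolutions, Lemma \ref{lem:pulse}, which may be of independent interest. In section \ref{sec:PID} we show that a PID controller of fractional order \cite{Pod} meets the criterion.

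\subsection{Evolutions on Wiener Space}

Throughout, the initial space is $\mathbb{C}^d$ with $2\le d<\infty$, the horizon $T$ is finite, and there is one input field $B$. The plant has arbitrary constant coefficients $(S,L,H_0)$, with $S$ unitary and $H_0$ self-adjoint. We write $\fs$ for the real space of traceless self-adjoint matrices, and use the Hilbert--Schmidt norm for matrices.

The control process is $Z_t=B(t)+B(t)^*$. We identify the Fock space over $L^2[0,T]$ with $L^2$ of Wiener measure, so that $Z$ is a Wiener process, with completed filtration $(\mathcal{F}_t)$. We put $Z(f)=\int f\,dZ$. The exponential vector $e(f)$ becomes $\mathcal{E}_T(f)$, where $\mathcal{E}_t(f)=\exp(\int_0^tf\,dZ-\frac12\int_0^tf^2ds)$.

Controlled coefficients $(S_t,L_t,H_t)$ are now progressively measurable matrix processes. We take $S_t$ unitary, $L_t$ bounded, and $H_t$ self-adjoint with integrable paths. For $v\in\mathbb{C}^d$ and bounded $f$, the Hudson--Parthasarathy equation \cite{HP}
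\[
dU_t=\Big\{(S_t-I)d\Lambda+L_t\,dB^*-L_t^*S_t\,dB-\big(\tfrac12L_t^*L_t+iH_t\big)dt\Big\}U_t,\qquad U_0=I,
\]
reads $U_t(v\otimes e(f))=\psi_t\,\mathcal{E}_T(f)/\mathcal{E}_t(f)$, where $\psi_0=v$ and
\begin{equation}
d\psi_t=\big(L_t+f(t)S_t\big)\psi_t\,dZ_t-\big(\tfrac12L_t^*L_t+iH_t+f(t)L_t^*S_t\big)\psi_t\,dt . \label{eq:psi}
\end{equation}
We take this linear classical equation as the definition of $U_t$. If $\psi'$ corresponds to $(v',f')$, then $H_t$ drops out of $d\langle\psi_t',\psi_t\rangle$, and the drift is $\overline{f'}f\langle\psi'_t,\psi_t\rangle$. It follows that $\psi_t$ has moments of all orders and that $U_t$ extends to an isometry. Isometry is all that we shall need.

\subsection{Feedback Laws}

It is convenient to describe feedback by the total rotation it has applied.

\begin{definition}
A feedback law is a progressively measurable process $V=\{V_t:0\le t\le T\}$ with values in $SU(d)$. Its closed-loop evolution is $U^V_t\triangleq V_t\hat U_t$, where $\hat U$ has coefficients $(V_t^*SV_t,V_t^*LV_t,V_t^*H_0V_t)$. We write $V^m\to V$ if
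\[
\E\|V^m_T-V_T\|^2+\int_0^T\E\|V^m_t-V_t\|^2dt\to0 .
\]
\end{definition}

For instance, take progressively measurable $\fs$-valued processes $D_t$ and $H_t$, the first bounded and the second with integrable paths, and let
\begin{equation}
dV_t=\big\{-iD_t\,dZ_t-\big(\tfrac12D_t^2+iH_t\big)dt\big\}V_t,\qquad V_0=I. \label{eq:V}
\end{equation}
The It\={o} product rule, applied to (\ref{eq:psi}), shows that $U^V$ has coefficients
\begin{equation}
\Big(S,\ L-iD_t,\ H_0+H_t+\tfrac12(D_tL+L^*D_t)\Big). \label{eq:series}
\end{equation}
The term in $D$ is Wiseman's feedback in series product form \cite{GJ}, which serves as the derivative term of the PID controller in \cite{Gough}. When $D=0$ we say that $V$ is \emph{generated by} $H$. This covers any causal feedback to the Hamiltonian, including feedback of a state estimate. A scalar part of $H_t$ would only contribute a phase depending on the record.

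\begin{lemma}\label{lem:cont}
If $V^m\to V$ then, for every vector $\Psi$ of system and field,
\[
\|(U^{V^m}_T-U^V_T)\Psi\|^2+\int_0^T\|(U^{V^m}_t-U^V_t)\Psi\|^2dt\to0 .
\]
\end{lemma}

\begin{proof}
By isometry it is enough to take $\Psi=v\otimes e(f)$ with $f$ bounded. Let $\hat\psi^m$ and $\hat\psi$ solve (\ref{eq:psi}) with the rotated coefficients. These coefficients are uniformly bounded and differ by at most $C\|V^m_t-V_t\|$. Gronwall's inequality gives
\[
\sup_t\E\|\hat\psi^m_t-\hat\psi_t\|^2\le C\,\E\int_0^T\|V^m_t-V_t\|^2\|\hat\psi_t\|^2dt ,
\]
which tends to zero by dominated convergence. Now write $V^m\hat\psi^m-V\hat\psi=V^m(\hat\psi^m-\hat\psi)+(V^m-V)\hat\psi$, and note that $\mathcal{E}_T(f)/\mathcal{E}_t(f)$ is independent of $\mathcal{F}_t$ and bounded in $L^2$.
\end{proof}

In particular, for uniformly bounded measurable observables $C_t$ of system and field, the cost
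\begin{equation}
J(V)=\int_0^T\langle U^V_t\Psi,C_tU^V_t\Psi\rangle\,dt+\langle U^V_T\Psi,C_TU^V_T\Psi\rangle \label{eq:cost}
\end{equation}
is continuous in $V$. The $C_t$ may depend on the record.

A \emph{staircase law} is given by times $0=t_0<\dots<t_N<T$ and $\mathcal{F}_{t_j}$-measurable random elements $\gamma_j$ of $SU(d)$. It is $V_t=\gamma_j\cdots\gamma_0$, where $j$ is the last index with $t_j\le t$.

\begin{lemma}\label{lem:stair}
Staircase laws are dense among all feedback laws, and so are the laws generated by bounded Hamiltonians.
\end{lemma}

\begin{proof}
Any law $V$ is a limit in $L^2(dt\times d\mathbb{P})$ of adapted matrix-valued step processes. On $[T-\delta,T]$ replace the step process by $\E[V_T|\mathcal{F}_{T-\delta}]$, which tends to $V_T$ in $L^2$ as $\delta\to0$. Then move each value to a nearest point of $SU(d)$, chosen measurably. This at most doubles the error and gives a staircase law.

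For the second claim, use a Borel logarithm to write $\gamma_j=e^{-i\Xi_j}$, with $\Xi_j\in\fs$ bounded and $\mathcal{F}_{t_j}$-measurable. Apply the Hamiltonian $\Xi_j/\delta$ on $[t_j,t_j+\delta]$ and let $\delta\to0$.
\end{proof}

\section{Universality for Linear Modulators}\label{sec:univ}

Fix a kernel $F\in L^2([0,T];\fs)$, extended by zero to negative times. Let $W$ be a progressively measurable version of (\ref{eq:W}). Its paths are almost surely integrable. For $g\in L^2[0,T]$, the convolution $F*g(t)=\int_0^tF(t-s)g(s)\,ds$ is continuous.

\begin{definition}
A linear law with kernel $F$ is a law generated by
\begin{equation}
H_t=A(t)+u(t)\,W_t , \label{eq:linear}
\end{equation}
where the drive $A:[0,T]\to\fs$ and the gain $u:[0,T]\to\mathbb{R}$ are deterministic step functions. The kernel is universal if its linear laws are dense among all feedback laws.
\end{definition}

\begin{definition}
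The kernel $F$ is antilocal if the only $g\in L^2[0,T]$ for which $F*g$ vanishes on some interval $(a,T)$, $a<T$, is $g=0$.
\end{definition}

As $F$ is self-adjoint, it makes no difference whether $g$ is real or complex. The name is adapted from the theory of nonlocal operators, where a related property is known to be dual to an approximation property; see \cite{CGR} and the references there.

\subsection{Reading the Record}

We shall apply the following averaging principle path by path. Suppose that the $\|H^m_t\|$ have a common integrable bound and that $\int_0^tH^m_s\,ds\to\int_0^tH_s\,ds$ for each $t$. Then the propagators of $H^m$ converge uniformly to that of $H$. This follows from the Arzel\`a--Ascoli theorem and uniqueness for the limit equation.

\begin{notation}
For $0\le b<c\le T$, let $\mathcal{P}[b,c]$ be the closure in probability of the set of propagators of the Hamiltonians (\ref{eq:linear}) from time $b$ to time $c$. Let $K[b,c]$ be the closed span, in real $L^2[0,c]$, of the functions
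\[
s\mapsto\tr\big(\phi F(t-s)\big),\qquad \phi\in\fs,\quad b\le t\le c .
\]
\end{notation}

Concatenation of controls gives $\mathcal{P}[c,c']\,\mathcal{P}[b,c]\subset\mathcal{P}[b,c']$.

\begin{lemma}\label{lem:read}
For all $X\in\fs$ and $\kappa\in K[b,c]$, the set $\mathcal{P}[b,c]$ contains $e^{-iX}$ and $e^{-iZ(\kappa)X}$.
\end{lemma}

\begin{proof}
The drive alone produces $e^{-iX}$, and hence any constant element of $SU(d)$, on any interval.

Let $\mathcal{M}$ be the set of linear maps $M:\fs\to\fs$ such that the propagator of $uM(W_t)$ over $[b,c]$ lies in $\mathcal{P}[b,c]$, for every real constant $u$ and every $b<c$. It contains $\mathrm{Ad}_R:X\mapsto RXR^*$ for each $R\in SU(d)$. Indeed, we may produce $R^*$ on $[b,b+\delta]$, apply $uW_t$ on $[b+\delta,c-\delta]$, produce $R$ on $[c-\delta,c]$, and let $\delta\to0$. It is also a vector space: alternating rapidly between $2uM_1(W_t)$ and $2uM_2(W_t)$ gives $u(M_1+M_2)(W_t)$, by averaging.

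The maps $\mathrm{Ad}_R$ act irreducibly on the complexification $\mathfrak{sl}(d,\mathbb{C})$ of $\fs$. By Burnside's theorem, $(\dim\fs)^2$ of them are linearly independent. So $\mathcal{M}$ contains every linear map, and in particular $M=X\tr(\phi\,\cdot\,)$.

Now let $\phi:[b,c]\to\fs$ be a step function, and use this map on each step. All the Hamiltonians are multiples of $X$, so $\mathcal{P}[b,c]$ contains
\[
\exp\Big(-iX\int_b^c\tr\big(\phi(t)W_t\big)dt\Big)=e^{-iZ(\kappa_\phi)X},\qquad
\kappa_\phi(s)=\int_b^c\tr\big(\phi(t)F(t-s)\big)dt .
\]
The $\kappa_\phi$ form a vector space, which is dense in $K[b,c]$ because translation is continuous in $L^2$. The It\={o} isometry completes the proof.
\end{proof}

\subsection{Generating the Nonlinearity}

The next lemma is the bracket argument of \cite{LK,ABS}, with Wiener integrals in the role of the parameters.

\begin{lemma}\label{lem:Lie}
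Every $\mathcal{F}_b$-measurable random element of $SU(d)$ is a limit in probability of finite products of factors $e^{-iX}$ and $e^{-iZ(\kappa)X}$, with $X\in\fs$ and real $\kappa\in L^2[0,b]$.
\end{lemma}

\begin{proof}
The limits form a closed group $\mathcal{G}$. Let $\mathfrak{g}$ be the set of $\fs$-valued random variables $\Xi$ with $e^{-iu\Xi}\in\mathcal{G}$ for all real $u$. By the Lie product and commutator formulae, applied pointwise, $\mathfrak{g}$ is a real vector space closed under $i[\cdot,\cdot]$. It is also closed under convergence in probability.

Suppose that $P$ is a real random variable with $P\fs\subset\mathfrak{g}$. Then $\mathfrak{g}$ contains
\[
i\big[PX,Z(\kappa)X'\big]=PZ(\kappa)\,i[X,X'] .
\]
The matrices $i[X,X']$ span $\fs$, so $PZ(\kappa)\fs\subset\mathfrak{g}$. Starting from $P=1$, we reach every polynomial in the $Z(\kappa)$, and these are dense in real $L^2(\mathcal{F}_b)$. Hence $\mathfrak{g}$ contains every bounded $\mathcal{F}_b$-measurable $\Xi$, and we finish by taking a Borel logarithm.
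\end{proof}

\begin{theorem}\label{thm:suff}
Every antilocal kernel is universal. In particular, each cost (\ref{eq:cost}) has the same infimum over its linear laws as over all feedback laws.
\end{theorem}

\begin{proof}
We first show that $K[b,c]=L^2[0,c]$. If $g\in L^2[0,c]$ is orthogonal to $K[b,c]$, then $F*g=0$ on $[b,c]$. Translating $g$ to the right by $T-c$ gives an input whose output vanishes on $(T-c+b,T)$. So $g=0$.

By Lemma \ref{lem:stair} it is enough to approximate a staircase law. By Lemma \ref{lem:Lie} we may suppose that each $\gamma_j$ is a finite product of factors $e^{-iX}$ and $e^{-iZ(\kappa)X}$, with $\kappa\in L^2[0,t_j]$. Fix a small $\delta>0$ and divide $[t_j,t_j+\delta]$ into as many subintervals as $\gamma_j$ has factors. By Lemma \ref{lem:read} we can approximate the factors on these subintervals, in order, as closely as we wish. Set $A=0$ and $u=0$ at all other times.

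The resulting linear law is close to the staircase law at every time outside these intervals, including $T$. The intervals have total length $(N+1)\delta$ and $SU(d)$ is bounded, so density follows on letting $\delta\to0$. The statement about costs follows from Lemma \ref{lem:cont}.
\end{proof}

\begin{observation}
The density argument does not involve the plant coefficients. If the plant has finitely many further fields which go unobserved, then (\ref{eq:psi}) acquires one Wiener process for each, and the proof of Lemma \ref{lem:cont} is unchanged. Theorem \ref{thm:suff} therefore also covers inefficient detection and additional damping.
\end{observation}

\subsection{Filters which are not Antilocal}

When antilocality fails, the loss can be total. Let $\sigma\ne\pm I$ be a self-adjoint unitary matrix, and let $\chi$ be a measurable function of the record with values $\pm1$. The task is to leave the system with $\sigma=\chi$ at time $T$. For a unit vector $v$ and vacuum input, $\Psi=v\otimes e(0)$, the probability of success is $\frac12(1+J_\chi)$, where
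\[
J_\chi(V)=\langle U^V_T\Psi,(\sigma\otimes\chi)\,U^V_T\Psi\rangle .
\]
The task we construct is modelled on random access codes \cite{ANTV}. An early part of the record determines $n$ bits which the filter later fails to display, and a later part selects one of them.

\begin{theorem}\label{thm:nec}
Suppose that $F$ is not antilocal, and let $\varepsilon>0$. There is a function $\chi$ such that
\begin{enumerate}
\item[(i)] $J_\chi\ge1-\varepsilon$ for some law generated by a bounded Hamiltonian;
\item[(ii)] $|J_\chi|\le\varepsilon$ for every law generated by $H_t=\Theta(t,W_t)$, where $\Theta:[0,T]\times\fs\to\fs$ is Borel and of polynomial growth.
\end{enumerate}
Since (ii) includes all linear laws, a kernel is universal if and only if it is antilocal.
\end{theorem}

\begin{proof}
Part (i) holds for every $\chi$. Take $V_t=I$ for $t<T$, and choose $V_T$ measurably so that it rotates the open-loop vector $\psi_T$ into the eigenspace $\sigma=\chi$. This law has $J_\chi=1$, and Lemmas \ref{lem:cont} and \ref{lem:stair} apply.

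\emph{The task.} Take a real $g\neq0$ with $F*g=0$ on $(a,T)$. After increasing $a<T$ and rescaling, we have $\int_0^ag^2ds=1$. Put $\xi=\int_0^ag\,dZ$. Choose a non-zero real $g_1\in L^2[a,T]$ orthogonal to $g$, and let $\eta$ be a function of $Z(g_1)$ which is uniformly distributed on $\{1,\dots,n\}$. It is independent of $\mathcal{F}_a$. We set
\[
\chi=r_\eta(n\xi),\qquad r_j(x)=(-1)^{\lfloor2^jx\rfloor}.
\]
Below, $C$ denotes constants depending only on $d$, $L$, $T$ and $g$.

\emph{Shifting the record.} Given $\Theta$, put $G_t=-\frac12L^*L-i(H_0+H_t)$. Then $J_\chi=\E[\chi\langle\psi_T,\sigma\psi_T\rangle]$, where $d\psi_t=L\psi_t\,dZ_t+G_t\psi_t\,dt$. For $0\le\theta\le1/n$, let $\tau_\theta$ be the shift $Z\mapsto Z+\theta\int_0^\cdot g\,ds$. It sends $\xi$ to $\xi+\theta$ and fixes $\eta$. It sends $W_t$ to $W_t+\theta F*g(t)$, and so it fixes $G_t$ for $t>a$. Define
\[
\psi^\theta_t=(\psi_t\circ\tau_\theta)\exp\Big(-\frac\theta2\int_0^tg\,dZ-\frac{\theta^2}4\int_0^tg^2ds\Big).
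\]
The Cameron--Martin formula gives, for each $\theta$,
\begin{equation}
J_\chi=\E\big[r_\eta(n\xi+n\theta)\,\langle\psi^\theta_T,\sigma\psi^\theta_T\rangle\big], \label{eq:CM}
\end{equation}
and the It\={o} rule gives
\[
d\psi^\theta_t=\big(L-\tfrac12\theta g\big)\psi^\theta_t\,dZ_t+\big(G_t\circ\tau_\theta+\tfrac12\theta gL-\tfrac18\theta^2g^2\big)\psi^\theta_t\,dt .
\]
It follows that $\|\psi^\theta_t\|^2$ is a stochastic exponential whose integrand is bounded by $2\|L\|+|g|$. Hence $\E\|\psi^\theta_t\|^4\le C$. Likewise, the matrix solution of $d\Pi_t=L\Pi_t\,dZ_t+G_t\Pi_t\,dt$ with $\Pi_a=I$ satisfies $\E\|\Pi_T\|^4\le C$.

For $t\ge a$, the difference $\Delta_t=\psi^\theta_t-\Pi_t\psi^\theta_a$ satisfies $\Delta_a=0$ and
\[
d\Delta_t=\big(L\Delta_t-\tfrac12\theta g\psi^\theta_t\big)dZ_t+\Big(G_t\Delta_t+\big(\tfrac12\theta gL-\tfrac18\theta^2g^2\big)\psi^\theta_t\Big)dt .
\]
As $G_t+G_t^*+L^*L=0$, the drift of $\|\Delta_t\|^2$ is at most $C(1+g^2)(\|\Delta_t\|^2+\theta^2\|\psi^\theta_t\|^2)$, however large $H_t$ may be. Gronwall's inequality yields $\E\|\Delta_T\|^2\le C\theta^2$. Put $Q=\Pi_T^*\sigma\Pi_T$ and $\rho_\theta=|\psi^\theta_a\rangle\langle\psi^\theta_a|$. Then (\ref{eq:CM}) implies
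\begin{equation}
\big|J_\chi-\E\big[r_\eta(n\xi+n\theta)\tr(Q\rho_\theta)\big]\big|\le C/n . \label{eq:near}
\end{equation}

\emph{Averaging over the shift.} Write $\mathrm{Av}$ for the average over $\theta=m2^{-n}/n$, with $m=0,\dots,2^n-1$. For each value of $\xi$, the first $n$ binary digits of the fractional part of $n\xi+n\theta$ run through all $2^n$ strings. The functions $\theta\mapsto r_j(n\xi+n\theta)$, $1\le j\le n$, are therefore orthonormal. By Bessel's inequality, the matrices $\hat\rho_j=\mathrm{Av}\,[r_j(n\xi+n\theta)\rho_\theta]$ satisfy
\[
\sum_{j=1}^n\|\hat\rho_j\|^2\le\mathrm{Av}\,\|\psi^\theta_a\|^4 .
\]
They are $\mathcal{F}_a$-measurable, so $\E\|\hat\rho_\eta\|^2\le C/n$. Averaging (\ref{eq:near}), we obtain
\[
|J_\chi|\le C/n+\big(\E\|Q\|^2\big)^{1/2}\big(\E\|\hat\rho_\eta\|^2\big)^{1/2}\le C/\sqrt n ,
\]
uniformly in $\Theta$. It remains to take $n$ large.
\end{proof}

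\section{Particular Modulators}\label{sec:examples}

\subsection{Rational Filters}

A filter has a rational transfer function when the entries of its kernel are exponential polynomials.

\begin{proposition}\label{prop:rat}
No kernel whose entries are exponential polynomials is universal. However, for any non-zero $F_0\in\fs$, the linear laws with kernels $t^ne^{-t}F_0$, taken over all $n\ge1$ together, are dense.
\end{proposition}

\begin{proof}
Fix $0<a<T$. As $t$ ranges over $(a,T)$, the entries of $F(t-\cdot)$ stay in a finite-dimensional subspace of $L^2[0,a]$. Some non-zero $g\in L^2[0,a]$ annihilates this subspace, so $F$ is not antilocal.

For the second claim, note that each approximation in the proof of Theorem \ref{thm:suff} calls on Lemma \ref{lem:read} for finitely many triples $(b,c,\kappa)$, chosen without reference to the kernel. It is enough that the distance from each $\kappa$ to $K[b,c]$ should tend to zero as $n\to\infty$. Now $K[b,c]$ contains $s\mapsto(t-s)_+^ne^s$ for $t\in[b,c]$, and this is an $n$ times continuously differentiable function of $t$ with values in $L^2[0,c]$. Differentiating at $t=c$, we find that $K[b,c]$ contains $P(s)e^s$ for every real polynomial $P$ of degree at most $n$. The Weierstrass theorem applies.
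\end{proof}

So a chain of identical low-pass stages can imitate any given modulator, provided that its length may depend on the modulator and on the accuracy. The quantum PID controller of \cite{Gough} cannot. Its kernel is $F_P+tF_I$, and its derivative term can be absorbed into the plant by (\ref{eq:series}). By Theorem \ref{thm:nec}, applied with $F_P$ and $F_I$ linearly independent, it does not help to allow time-dependent nonlinear functions of $Z_t$ and $\int_0^tZ_s\,ds$.

\subsection{A Single Actuator}

The most common design has $F(t)=h(t)F_0$, so that one filtered signal drives one observable. As $h$ is an arbitrary real function in $L^2$, the filter may have infinitely many internal states, and one might hope to find a universal one. We show that none exists.

Write $\hat p(s)=\int_0^\infty e^{-st}p(t)\,dt$, with $s=x+iy$. We use three classical facts.

\begin{enumerate}
\item[(BM)] \emph{The Beurling--Malliavin multiplier theorem} \cite{BM,MNH}. Let $w\ge0$ be Lipschitz on $\mathbb{R}$, with $\int w(y)(1+y^2)^{-1}dy<\infty$. For each $\epsilon>0$ there is a non-zero $p\in L^2[0,\epsilon]$ with $|\hat p(iy)|\le e^{-w(y)}$ for all $y$.

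\item[(R)] \emph{Redheffer's comparison theorem for the completeness radius} \cite{Red72,Red77}. Let $\ell>0$, let $\lambda_j$ be non-zero complex numbers, and let $n_j$ be distinct non-zero integers with $\sum_j|\lambda_j^{-1}-(i\ell n_j)^{-1}|<\infty$. For each $b>2\pi/\ell$ there is a non-zero $p\in L^2[0,b]$ such that $\hat p$ vanishes at the $\lambda_j$, counted with multiplicity.

\item[(CZ)] \emph{The weak type inequality for the positive Bergman kernel.} For a finite positive measure $\mu$ on the closed right half-plane, the set $\{s:x>0,\ \int|s+\bar\zeta|^{-2}d\mu(\zeta)>\epsilon\}$ has area at most $C\|\mu\|/\epsilon$, with $C$ an absolute constant.
\end{enumerate}
The last is a case of the Calder\'on--Zygmund theorem \cite[Ch.~I, \S5]{Stein}. The kernel is bounded on $L^2$ by Schur's test with the weight $x^{-1/2}$, and its gradient is at most $2|s-\zeta|^{-3}$. Weak approximation and Fatou's lemma extend the inequality from densities to measures.

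\begin{lemma}[Short Pulses]\label{lem:pulse}
Let $h\in L^2[0,T]$, and suppose that there is no $c>0$ for which $h$ vanishes almost everywhere on $[0,c]$. For every $a\in(0,T)$ there is a continuous function $g$ on $[0,T]$ such that $h*g$ vanishes on $[a,T]$ but not identically on $[0,T]$.
\end{lemma}

\begin{proof}
We shall construct a pulse $p$ supported in $[0,a]$, and a contour along which $\hat p/\hat h$ can be inverted up to time $T$. Put $\epsilon=a/227$ and normalize $\|h\|_{L^1}\le1$, so that $|\hat h|\le1$ for $x\ge0$. The canonical factorization \cite[Ch.~II]{Garnett} gives, for $x>0$,
\begin{equation}
-\log|\hat h(s)|=cx+x\int\frac{d\nu(\zeta)}{|s+\bar\zeta|^2}+\sum_\lambda\log\Big|\frac{s+\bar\lambda}{s-\lambda}\Big| . \label{eq:fact}
\end{equation}
Here $c\ge0$, the measure $\nu$ is positive and lives on the imaginary axis, and $\lambda$ runs over the zeros of $\hat h$ with $\re\lambda>0$, repeated according to multiplicity. By the Paley--Wiener theorem $h$ vanishes on $[0,c]$, so $c=0$. The measure $\mu=\nu+\sum_\lambda(\re\lambda)\delta_\lambda$ satisfies $\int(1+|\zeta|^2)^{-1}d\mu<\infty$. We set
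\[
q(s)=\int\frac{d\mu(\zeta)}{|s+\bar\zeta|^2},\qquad E_\delta=\{s:x>0,\ q(s)>\delta\}.
\]

\emph{Step 1: the contour.} We claim that there is a 1-Lipschitz function $\Omega\ge1$ such that
\begin{equation}
\int\frac{\Omega(y)}{1+y^2}\,dy<\infty,\qquad q(x+iy)\le\epsilon\quad\text{for }x\ge\Omega(y). \label{eq:Omega}
\end{equation}
For $2^j\le|s|<2^{j+1}$, the part of $\mu$ outside the annulus $2^{j-1}\le|\zeta|\le2^{j+2}$ contributes at most $8\int(4^j+|\zeta|^2)^{-1}d\mu$ to $q(s)$. This is less than $\delta/2$ for large $j$. Applying (CZ) to the remaining part, and summing over $j$ with weights $4^{-j}$, we obtain
\begin{equation}
\iint_{E_\delta}\frac{dx\,dy}{1+|s|^2}<\infty\qquad\text{for every }\delta>0 . \label{eq:area}
\end{equation}
In the sector $x\ge|y|/2$ we have $|s+\bar\zeta|\ge\frac14\max(|s|,|\zeta|)$, so $q(s)\to0$ as $s\to\infty$ there. Hence $x\le C+|y|/2$ on $E_\epsilon$. The function
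\[
\Omega_0(y)=\sup\big(\{0\}\cup\{x'-|y-y'|:x'+iy'\in E_\epsilon\}\big)
\]
is therefore 1-Lipschitz and at most $C+|y|/2$.

If $0<x<\Omega_0(y)$, there is a point $s'=x'+iy'\in E_\epsilon$ with $x+|y-y'|<x'$. Then $|s+\bar\zeta|\le|s'+\bar\zeta|+x'\le2|s'+\bar\zeta|$ whenever $\re\zeta\ge0$, so that $s\in E_{\epsilon/4}$. Also $1+|s|^2\le C(1+y^2)$ for such $s$. By (\ref{eq:area}), the function $\Omega=1+\Omega_0$ satisfies (\ref{eq:Omega}).

\emph{Step 2: the high zeros.} Call a zero $\lambda=\xi+i\eta$ \emph{high} if $\xi\ge\Omega(\eta)$, and \emph{low} otherwise. To each high zero attach the interval $I_\lambda=(\eta+\xi,\eta+2\xi)$ if $\eta\ge0$, and $I_\lambda=(\eta-2\xi,\eta-\xi)$ if $\eta<0$. For $y\in I_\lambda$ we have $|y|\ge|\lambda|$ and $\Omega(y)\le3\xi$, so that $|\Omega(y)+iy+\bar\lambda|^2\le20\xi^2$. The inequality $q(\Omega(y)+iy)\le\epsilon$ now gives
\[
\sum_{\lambda\ \mathrm{high}}\frac{1_{I_\lambda}(y)}{|I_\lambda|}\le20\epsilon\qquad\text{for all }y .
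\]
Put $\ell=1/(20\epsilon)$. On integrating, we see that the union of any $m$ of these intervals has length at least $m\ell$. It therefore meets at least $m$ of the cells $(n\ell,(n+1)\ell)$, $n\in\mathbb{Z}$. Each interval meets finitely many cells, so Hall's marriage theorem assigns distinct cells to the high zeros, with the cell of $\lambda$ meeting $I_\lambda$.

Let $\ell n_\lambda$ be the endpoint of this cell which is farther from the origin. The integers $n_\lambda$ are distinct, $|\ell n_\lambda|\ge|\lambda|\ge1$, and $|\lambda-i\ell n_\lambda|\le3\xi+\ell\le(3+\ell)\xi$. Thus
\[
\sum_{\lambda\ \mathrm{high}}\Big|\frac1\lambda-\frac1{i\ell n_\lambda}\Big|\le(3+\ell)\sum_{\lambda\ \mathrm{high}}\frac{\re\lambda}{|\lambda|^2}<\infty .
\]
As $2\pi/\ell<126\epsilon$, (R) provides a non-zero $p_1\in L^2[0,126\epsilon]$ whose transform vanishes at the high zeros. We normalize $\|p_1\|_{L^1}\le1$. Then $\hat p_1/\hat h$ is holomorphic for $x>\Omega(y)$, and
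\begin{equation}
\log|\hat p_1(s)|\le-\sum_{\lambda\ \mathrm{high}}\log\Big|\frac{s+\bar\lambda}{s-\lambda}\Big|\le0\qquad(x>0). \label{eq:p1}
\end{equation}

\emph{Step 3: the low zeros.} Let $\mathcal{D}=\{s:x\ge2\Omega(y)\}$. If $s\in\mathcal{D}$ and $\lambda=\xi+i\eta$ is low, then $\xi<\Omega(\eta)\le x/2+|y-\eta|$. Hence $x/2\le(x-\xi)+|y-\eta|\le\sqrt2\,|s-\lambda|$, and so $|s+\bar\lambda|\le|s-\lambda|+2x\le7|s-\lambda|$. It follows that
\[
\log\Big|\frac{s+\bar\lambda}{s-\lambda}\Big|=\frac12\log\Big(1+\frac{4x\xi}{|s-\lambda|^2}\Big)\le\frac{98\,x\xi}{|s+\bar\lambda|^2}.
\]
Together with (\ref{eq:fact}), (\ref{eq:Omega}) and (\ref{eq:p1}), this gives
\begin{equation}
|\hat p_1(s)/\hat h(s)|\le e^{98xq(s)}\le e^{98\epsilon x}\qquad(s\in\mathcal{D}). \label{eq:quot}
\end{equation}

\emph{Step 4: the multiplier.} Apply (BM) with $w=30T\Omega$ to get a non-zero $p_2\in L^2[0,\epsilon]$. For $x>0$, the function $\log|\hat p_2|$ is at most the Poisson integral of $-w$, and in particular $|\hat p_2|\le1$. Suppose that $0<x\le2\Omega(y)$. On the interval with centre $y$ and length $\Omega(y)$ we have $w\ge15T\Omega(y)$. The Poisson kernel at $s$ gives this interval mass at least $\frac2\pi\arctan\frac14>\frac2{15}$. Therefore
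\begin{equation}
|\hat p_2(s)|\le e^{-2T\Omega(y)}\le e^{-Tx}\qquad(0<x\le2\Omega(y)). \label{eq:p2}
\end{equation}

\emph{Step 5: inversion.} Let $p_3$ be the triangular pulse on $[98\epsilon,100\epsilon]$ with transform $e^{-98\epsilon s}(1-e^{-\epsilon s})^2/(4s^2)$. The function $p=p_1*p_2*p_3$ is continuous, non-zero, and supported in $[0,227\epsilon]=[0,a]$. By (\ref{eq:quot}) and (\ref{eq:p2}),
\[
|\hat p/\hat h|\le|s|^{-2}\ \text{ on }\mathcal{D},\qquad|\hat p/\hat h|\le|s|^{-2}e^{-Tx}\ \text{ on }\partial\mathcal{D}.
\]
Orient the Lipschitz curve $\partial\mathcal{D}$ upwards, and define
\[
g(t)=\frac1{2\pi i}\int_{\partial\mathcal{D}}e^{st}\,\frac{\hat p(s)}{\hat h(s)}\,ds\qquad(t\le T).
\]
The integral converges absolutely and uniformly, so $g$ is continuous. For $t\le0$ we may close the contour inside $\mathcal{D}$, which gives $g(t)=0$. For $0\le t\le T$, Fubini's theorem then yields
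\[
h*g(t)=\int_0^Th(r)g(t-r)\,dr=\frac1{2\pi i}\int_{\partial\mathcal{D}}e^{st}\hat p(s)\,ds .
\]
By (\ref{eq:p2}), the last integrand is bounded by $|s|^{-2}$ in the region $1\le x\le2\Omega(y)$. We may therefore move the contour to the line $x=1$, where the integral equals $p(t)$. So $h*g=p$ on $[0,T]$.
\end{proof}

\begin{theorem}\label{thm:one}
No kernel of the form $F(t)=h(t)F_0$, with real $h\in L^2[0,T]$ and $F_0\in\fs$, is universal.
\end{theorem}

\begin{proof}
If $h$ vanishes on some $[0,c]$, then $h*g=0$ on $[0,T]$ for every $g$ supported in $[T-c,T]$. Otherwise Lemma \ref{lem:pulse} applies. In either case $F$ is not antilocal, and we conclude by Theorem \ref{thm:nec}.
\end{proof}

\section{Fractional Quantum PID Filter}\label{sec:PID}

For $\alpha>0$, let
\[
Z^{(\alpha)}_t=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}Z_s\,ds
\]
be the integral of the record of order $\alpha$. The modulated signal $W_t=F_P\otimes Z_t+F_I\otimes Z^{(\alpha)}_t$ has kernel
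\begin{equation}
F(t)=F_P+\frac{t^\alpha}{\Gamma(1+\alpha)}\,F_I . \label{eq:frac}
\end{equation}
The case $\alpha=1$ gives the proportional and integral terms of \cite{Gough}. The unique continuation argument below is the classical one for fractional operators; compare \cite{CGR}.

\begin{proposition}\label{prop:frac}
Let $F_P,F_I\in\fs$ be linearly independent. The kernel (\ref{eq:frac}) is universal if and only if $\alpha$ is not an integer.
\end{proposition}

\begin{proof}
Integer orders are excluded by Proposition \ref{prop:rat}. Let $\alpha$ be a non-integer, and suppose that $F*g=0$ on $(a,T)$. The coefficient of $F_P$ gives $\int_0^tg\,ds=0$ there, so $g=0$ on $(a,T)$. The coefficient of $F_I$ then shows that
\[
\int_0^a(t-s)^\alpha g(s)\,ds=t^\alpha\sum_{n\ge0}\binom{\alpha}{n}(-t)^{-n}\int_0^as^ng(s)\,ds
\]
vanishes for $a<t<T$. The sum is a convergent power series in $1/t$, and none of the binomial coefficients is zero. So all the moments of $g$ vanish, and $g=0$. Theorem \ref{thm:suff} applies.
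\end{proof}

\subsection{Constant Gains}

So far the gain has been scheduled. If only the final time matters, the derivative term lets us dispense with this.

Take $S=I$, and let $F_D$ be the traceless part of $(L-L^*)/2i$. Then $L'=L-iF_D$ is a self-adjoint matrix plus an imaginary scalar. Choose orthonormal eigenvectors $e_1,e_2$ of $L'$, and put
\[
F_P=|e_1\rangle\langle e_2|+|e_2\rangle\langle e_1|,\qquad F_I=i|e_2\rangle\langle e_1|-i|e_1\rangle\langle e_2| .
\]
With $H_1=H_0+\frac12(F_DL+L^*F_D)$, the fractional PID loop has coefficients
\begin{equation}
\Big(I,\ L-iF_D,\ H_1+A(t)+k\big(F_P\otimes Z_t+F_I\otimes Z^{(\alpha)}_t\big)\Big), \label{eq:PID}
\end{equation}
where $k>0$ is a constant and $A$ is a deterministic $\fs$-valued step function.

\begin{theorem}\label{thm:PID}
Let $S=I$, let $\alpha>0$ be a non-integer, and take $F_P,F_I,F_D$ as above. For every feedback law $V$, the operator $U^V_T$ is a strong limit of time-$T$ evolutions of loops (\ref{eq:PID}).
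\end{theorem}

\begin{proof}
By Lemmas \ref{lem:cont} and \ref{lem:stair}, we may suppose that the target has coefficients $(I,L,H_0+H_t)$, with $H_t\in\fs$ bounded.

We first change the plant to $(I,L',\beta I)$, where $\beta=\tr H_1/d$. The loops (\ref{eq:PID}) are exactly the linear laws for the new plant with kernel (\ref{eq:frac}) and constant positive gain. The target also comes from a feedback law for the new plant. To see this, take $D_t=-F_D$ and the Hamiltonian $H_1-\beta I+H_t$ in (\ref{eq:V}). Since $F_DL'+L'^*F_D=F_DL+L^*F_D$, formula (\ref{eq:series}) returns $(I,L,H_0+H_t)$.

By Proposition \ref{prop:frac} and Lemma \ref{lem:cont}, it now suffices to approximate $U^V_T$ when $V$ is a linear law for the new plant, with drive $A$ and gain $u$. Choose $k>\max|u|$. By pulse-width modulation and averaging, we may suppose that $u$ takes only the values $\pm k$, and equals $k$ near $0$ and near $T$.

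We remove the changes of sign by spin-echo pulses, as in dynamical decoupling \cite{VL}. Let $R\in SU(d)$ be a scalar multiple of $I-2|e_1\rangle\langle e_1|$. It commutes with $L'$, and $RW_tR^*=-W_t$. Put $R_t=I$ where $u(t)=k$, and $R_t=R$ where $u(t)=-k$. The law $V'_t=R_tV_t$ satisfies $V_t'^*L'V'_t=V_t^*L'V_t$ and $V'_T=V_T$. The other two plant coefficients are scalars, so $U^{V'}_T=U^V_T$.

Between the switching times, $V'$ is generated by $R_tA(t)R_t^*+kW_t$. At each of the finitely many switching times it is multiplied by $R$ or $R^*$. Replace each of these jumps by an additional pulse of drive of duration $\delta$. The error is bounded by a constant times the integral of $\|A(t)\|+k\|W_t\|$ over the pulses, except during the pulses themselves, and this tends to zero almost surely with $\delta$. Thus $V'$ is a limit of linear laws with constant gain $k$, and Lemma \ref{lem:cont} completes the proof.
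\end{proof}

\section{Conclusion}

For a finite-level plant with unrestricted drive and gain, a linear filter is either as good as any modulator or, on suitable tasks, almost worthless. Antilocality decides which, and it is a property of the filter alone. Among square-integrable kernels, the least number of actuators through which a universal filter can act is exactly two. Two are achieved by changing the order of the integral in the quantum PID controller, by however little. In the setting of Theorem \ref{thm:PID}, the feedback circuit is fixed up to one constant gain, and the task is selected by the open-loop drive.

These are density theorems. They give no bound on the gain or bandwidth needed for a given accuracy, and the costs (\ref{eq:cost}) do not charge for control effort. The fractional controller recovers the past by analytic continuation, so we expect the required gain to grow quickly with the accuracy. Finding this rate, and treating feedback of the photon count, remain open.

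\end{document}
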